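# Sharp Feature Counts for Temporal Kernels Learned by Reparameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

A temporal kernel can be learned by drawing $m$ independent auxiliary samples once and training a map that turns them into Fourier frequencies. We determine how large $m$ must be for the features to stay within $\varepsilon$ of the kernel they represent, uniformly over a time horizon $T$ and a divergence ball of spectral distributions. We take $\varepsilon$ below a constant, a fixed radius, and a reference density on $[0,1]$ that is bounded below on some interval. The optimum over all reparameterizations is

$$m\asymp\frac{T}{\varepsilon^2\,(\varepsilon\log T+\sqrt{\log T})}.$$

Hence no reparameterization makes the logarithmic feature bound of Xu et al. (2021) uniform over the ball. Monotone flows need order $T/\varepsilon^2$ features, and our optimal construction improves on them by decomposing every distribution into sumsets. For frequencies in a fixed dimension $D\ge3$, the optimum has order $(T/\varepsilon)^D/(1+\varepsilon^2\log T)$. For $D=2$ we obtain this order up to a factor $\log^2(1/\varepsilon)$. Finally, if a model with frequencies in $[0,1]$ only has to approximate every kernel of that band within $\varepsilon$, the optimum is $\Theta(\varepsilon^{-4}\log T)$ for $T\ge\varepsilon^{-3}$.

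## 1 Introduction

Random Fourier features represent a given band-limited stationary kernel on $[0,T]$ with $O(\varepsilon^{-2}\log(T/\varepsilon))$ frequencies (Rahimi & Recht, 2007). When the kernel is unknown, its spectral distribution can be learned by writing each frequency as a trainable function of an auxiliary sample. Xu et al. (2021) use this device to supply continuous-time information to neural networks. They recommend a universal distribution approximator for the trainable function, and their experiments keep the auxiliary samples fixed throughout training. Their main theorem takes a supremum over a divergence ball of spectral distributions, yet its random-feature term has the same logarithmic dependence on $T$ as the bound for one kernel.

A supremum over distributions depends on how their samples are coupled, that is, on the reparameterization. A counterexample for one architecture would leave open whether a better architecture restores the logarithmic bound. We therefore optimize over every reparameterization. The auxiliary space is arbitrary, and the maps need not be invertible, continuous or efficiently computable.

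The optimal number of features is nearly linear in $T$, but it is not linear. At any one lag, a frequency is visible only through its phase, and a sampler that adds two table entries can exploit this to save a logarithmic factor. Our contributions, for small $\varepsilon$ and a fixed ball as in the abstract, are the following.

- We prove a lower bound for every reparameterization. It persists under a small constant error in total variation, and a single deterministic lag witnesses it.
- We construct a reparameterization that matches the bound in every fixed dimension except two, where it is within $\log^2(1/\varepsilon)$. In dimension one it beats all monotone flows by a factor that grows with $T$.
- In dimension one and for $T\ge\varepsilon^{-3}$, we show that matching kernels instead of distributions restores the logarithmic dependence on $T$, at an unavoidable cost of $\varepsilon^{-4}$.

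## 2 Notations and Background

Frequencies lie in $\mathbb R^D$. The purely temporal case is $D=1$, and adding $d$ covariates gives $D=d+1$. The horizon is $T\ge2$, and logarithms are natural. We write $a\asymp b$ when $cb\le a\le Cb$. Constants never depend on $m$, $T$ or $\varepsilon$.

### 2.1 Reparameterized random features

A spectral distribution $S$ defines the kernel $K_S(z)=\int\cos(2\pi z^\top\omega)\,dS(\omega)$. Let $(\mathcal U,P)$ be any probability space, whose points we call *seeds*. Given a measurable $g:\mathcal U\to\mathbb R^D$ and independent seeds $u_1,\dots,u_m$, put

$$K_g(z)=\mathbb E\cos(2\pi z^\top g(u)),\qquad \hat K_g(z)=\frac1m\sum_{j=1}^m\cos(2\pi z^\top g(u_j)).$$

The second quantity is the inner product of the usual sine and cosine features at two inputs with lag $z$. The *gap* of a family $\mathcal G$ of such maps is

$$\Delta_m(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\ \sup_{\|z\|_\infty\le T}|\hat K_g(z)-K_g(z)|.$$

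An expected supremum means the supremum of expected maxima over finite subsets, so no measurability assumption is needed.

A *reparameterization* of a class $\mathcal S$ of distributions is a family $\{g_S\}_{S\in\mathcal S}$ on one seed space such that $g_S(u)$ has law $S$. Let $m^*(\mathcal S,T,\varepsilon)$ be the least $m$ for which some reparameterization has gap at most $\varepsilon$. The reparameterization may depend on $m$, $T$ and $\varepsilon$, but not on the realized seeds.

Throughout, the reference distribution $S_0$ has a density that is bounded away from zero on some cube. For $0<\beta<1$, let

$$\mathcal B_\beta=\{S\ll S_0:\ |dS/dS_0-1|\le\beta\}.$$

The divergence ball of Xu et al. is $\{S\ll S_0:\int(dS/dS_0)^k\,dS_0-1\le\delta\}$. It contains $\mathcal B_\beta$ whenever $(1+\beta)^k\le1+\delta$.

### 2.2 Difference between a fixed and a learned spectral distribution

For a single map $g$, Hoeffding's inequality controls the gap. After training, $g$ depends on the seeds and that argument no longer applies. The consistency theorem of Xu et al. concerns a statistic $\hat\Sigma$, the average over pairs of data points of the neural network kernel times the feature inner product. This statistic already sees the error at a fixed lag.

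**Claim 1.** *Let $D=1$, let the neural network kernel equal $1$, and let the event times be independent and uniform on $\{0,t\}$. As the data size grows, $\hat\Sigma-\mathbb E\hat\Sigma$ converges almost surely to $\frac12(\hat K_g(t)-K_g(t))$, uniformly in $g$. Here the expectation is over data and seeds.*

Indeed, $\hat\Sigma=1-\hat p+\hat p\hat K_g(t)$, where $\hat p$ is the fraction of pairs with different times. This fraction has mean $1/2$ and converges to $1/2$.

## 3 Methodology

We begin with the intuition for $D=1$. Perturbing $S_0$ on $n\gg T$ cells gives $e^{cn}$ well-separated distributions, whose samplers must also be well separated. About $\log T$ lags locate a frequency to precision $1/T$. After that, the single lag $T$ detects the remaining differences, with amplitude $T/n$.

So either one of the first lags sees entropy $n/\log T$ at constant amplitude, or the last lag sees entropy $n$ at amplitude $T/n$. For large $m$, these alternatives force gaps of order

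$$\sqrt{\frac n{m\log T}}\qquad\text{and}\qquad\frac Tn\sqrt{\frac nm},$$

which balance at $n=T\sqrt{\log T}$. The fine differences matter only while $T/n\gtrsim\varepsilon$, and this produces a second regime. Define

$$M_D(T,\varepsilon)=\begin{cases}\dfrac{T}{\varepsilon^2(\varepsilon\log T+\sqrt{\log T})},&D=1,\\[3mm]\dfrac{(T/\varepsilon)^D}{1+\varepsilon^2\log T},&D\ge2.\end{cases}$$

### 3.1 A lower bound for every reparameterization

**Theorem 1.** *There are $c,\tau,\varepsilon_0>0$, depending only on $S_0$, $\beta$ and $D$, with the following property. Let $\{g_S\}_{S\in\mathcal B_\beta}$ be maps on any seed space such that the law of $g_S$ is within total variation distance $\tau$ of $S$. Let $0<\varepsilon\le\varepsilon_0$, and suppose that*

$$\mathbb E\sup_{S\in\mathcal B_\beta}|\hat K_{g_S}(z)-K_{g_S}(z)|\le\varepsilon\quad\text{for each fixed }z\in[0,T]^D.$$

*Then $m\ge c\,M_D(T,\varepsilon)$.*

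The proof is in Appendix A.2. It does not need $S_0$ to have bounded support, so it covers Gaussian and rational spectral densities. The tolerance $\tau$ makes it apply to any model class that is universal in total variation.

### 3.2 An optimal reparameterization

The saving in the upper bound comes from the following sampler.

**Example 1.** Take tables $b_1,\dots,b_h$ and $c_1,\dots,c_h$, and output $b_i+c_j$ for a uniform seed $(i,j)$. There can be $h^2$ distinct frequencies. At any lag, however, the cosine of the output is determined by $2h$ phases. The gap over all tables is therefore $O(\sqrt{h/m})$, whereas a free table of $h^2$ entries has the bound $O(\sqrt{h^2/m})$.

Samplers of this kind are in fact sufficient for all distributions on a grid, with a layout that does not depend on the distribution.

**Proposition 1.** *Let $n\ge2$ and $N=n^D$. There is a graph with $N$ edges and at most $C_DN/\log N$ vertices with the following property. Every multiset of $N$ points of $\{0,\dots,n-1\}^D$ is the multiset of edge sums $b_a+b_{a'}$ for some labeling $a\mapsto b_a\in\mathbb Z^D$ of the vertices.*

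We prove this in Appendix A.3. Our reparameterization uses the graph to select a cell of side $1/n$, and then uses a quantile map inside that cell.

**Theorem 2.** *Suppose that $S_0$ is supported on $[0,1]^D$. Let $\mathcal S$ be any class of distributions on $[0,1]^D$ that contains $\mathcal B_\beta$. For $T\ge2$, $0<\varepsilon\le\varepsilon_0$ and $D\ne2$,*

$$m^*(\mathcal S,T,\varepsilon)\asymp M_D(T,\varepsilon).$$

*For $D=2$, we have $cM_2\le m^*\le CM_2\log^2(1/\varepsilon)$. The constants in the upper bounds depend only on $D$.*

The proof is in Appendix A.4. Thus a divergence ball of any fixed positive radius is as costly as the class of all distributions on the cube, up to the stated factors.

A continuous invertible map of a scalar seed is monotone. Such maps do not attain the optimum.

**Proposition 2.** *In the setting of Theorem 2, let $D=1$. If the seed is real and every $g_S$ is monotone, the least number of features that achieves gap $\varepsilon$ has order $T/\varepsilon^2$.*

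The proof is in Appendix A.5.

### 3.3 Matching kernels instead of distributions

Very different distributions can have nearly the same kernel, so a model need not represent them all. Let $D=1$. Call a family $\mathcal G$ of maps into $[0,1]$ *$\varepsilon$-universal* if, for every distribution $S$ on $[0,1]$, some $g\in\mathcal G$ satisfies $\sup_{|t|\le T}|K_g(t)-K_S(t)|\le\varepsilon$.

**Theorem 3.** *Let $\varepsilon$ be smaller than an absolute constant and let $T\ge\varepsilon^{-3}$. The least $m$ for which some $\varepsilon$-universal family has gap at most $\varepsilon$ is $\Theta(\varepsilon^{-4}\log T)$.*

The proof is in Appendix A.6.

**Remark 1.** The non-stationary features of Xu et al. contain two frequencies each, and reduce to ours when the two coincide. Suppose instead that they come from one map applied to two independent seeds. Then the feature inner product between $z$ and $0$ is $\hat K_g(z)$ with $2m$ seeds, so our lower bounds on the kernel error apply to that variant too.

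## 4 Related work

**Random features for a fixed kernel.** The uniform bound of Rahimi & Recht (2007) was sharpened by Sriperumbudur & Szabó (2015). Lower bounds for general feature maps follow from the rank bound of Alon (2009), as in Mahabadi et al. (2026). All these bounds concern a kernel chosen before the features are drawn.

**Learning the spectral distribution.** Sinha & Duchi (2016) optimize the weights of sampled frequencies under a divergence constraint. Li et al. (2019) generate frequencies by a network and give a consistency bound in terms of the Rademacher complexity of the resulting class. Flow-based spectral models remain in use, for example in attention (Yang et al., 2026). Our results determine how small that complexity can be for a sufficiently expressive generator. We know of no earlier lower bound that holds for all generators.

**Simultaneous couplings.** Angel & Spinka (2019) and Li & Anantharam (2019) couple many distributions while controlling pairwise costs. Our criterion is a uniform law of large numbers for the coupled family. The exponent $D$ recalls Dudley (1969), who treats one distribution and all bounded Lipschitz test functions. In Theorem 1 the test function is a single cosine and the distribution varies.

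**Proof techniques.** Saving a logarithm by decomposing into complete bipartite graphs goes back to Lupanov (1956) and Chung, Erdős & Spencer (1983). We find sumsets by the averaging argument of Kővári, Sós & Turán (1954). Sampling along a space-filling curve is studied by He & Owen (2016). The lower bounds use the Bernoulli theorem of Bednorz & Latała (2014), classical Riesz products, and Maurey's sampling method (Pisier, 1981).

## 5 Consequences and Results

The table collects the feature counts for $D=1$, under the assumptions of the corresponding statements.

| Requirement | Number of features |
|---|---|
| One distribution fixed in advance (Rahimi & Recht) | $O(\varepsilon^{-2}\log(T/\varepsilon))$ |
| All kernels within $\varepsilon$, for $T\ge\varepsilon^{-3}$ | $\Theta(\varepsilon^{-4}\log T)$ |
| Divergence ball, best maps, $\varepsilon\ge1/\sqrt{\log T}$ | $\Theta(\varepsilon^{-3}T/\log T)$ |
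| Divergence ball, best maps, $\varepsilon\le1/\sqrt{\log T}$ | $\Theta(\varepsilon^{-2}T/\sqrt{\log T})$ |
| Divergence ball, monotone maps | $\Theta(\varepsilon^{-2}T)$ |

**The consistency theorem of Xu et al.** We read their Theorem 1 as its proof does. The statistic is centered at the exact kernel, and the width in the last exponential is the number of features. For fixed accuracy and growing data size, the stated failure probability is then at most $CT^{C}e^{-cm}$. This tends to zero for $m=\lceil\log^2T\rceil$.

Now let $S_0$ be uniform on $[0,1]$, fix $k,\delta>0$, and take any reparameterization of the ball. For $m\le c'T/\log T$, our Theorem 1 gives a lag at which the expected supremum exceeds $\varepsilon_0$. The supremum is at most $2$, so it exceeds $\varepsilon_0/2$ with probability at least $\varepsilon_0/4$. By Claim 1, the stated bound fails for large $T$. The step responsible is the use of a fixed-distribution estimate inside the supremum over distributions.

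## 6 Discussion

Uniform accuracy of reparameterized features depends sharply on what the generator must express. In dimension one, universality for spectral distributions costs nearly linearly many features in the horizon, while universality for kernels costs logarithmically many. Even in the second case, independent seeds lose a factor $\varepsilon^{-2}$ against learning a table of frequencies and using each entry once.

**Scope and limitation.** Our results concern independent seeds, equal feature weights, and the worst member of the model. They do not show that gradient descent finds that member, or that predictive accuracy suffers. If fresh seeds are drawn after training, the fixed-kernel bound applies to them. We have not determined the dependence on the radius $\delta$, and a factor $\log^2(1/\varepsilon)$ remains open for $D=2$.

## References

- N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.
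- O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. Preprint, 2019.
- W. Bednorz and R. Latała. On the boundedness of Bernoulli processes. *Ann. of Math.*, 2014.
- F. Chung, P. Erdős and J. Spencer. On the decomposition of graphs into complete bipartite subgraphs. *Studies in Pure Mathematics*, 1983.
- R. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 1969.
- Z. He and A. Owen. Extensible grids: uniform sampling on a space filling curve. *J. R. Stat. Soc. B*, 2016.
- T. Kővári, V. T. Sós and P. Turán. On a problem of K. Zarankiewicz. *Colloq. Math.*, 1954.
- M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- C.-L. Li, W.-C. Chang, Y. Mroueh, Y. Yang and B. Póczos. Implicit kernel learning. *AISTATS*, 2019.
- C. T. Li and V. Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. Preprint, 2019.
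- O. Lupanov. On rectifier and contact-rectifier circuits. *Dokl. Akad. Nauk SSSR*, 1956.
- S. Mahabadi, S. Silwal and T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751, 2026.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
- A. Sinha and J. Duchi. Learning kernels with random features. *NeurIPS*, 2016.
- B. Sriperumbudur and Z. Szabó. Optimal rates for random Fourier features. *NeurIPS*, 2015.
- D. Xu, C. Ruan, E. Korpeoglu, S. Kumar and K. Achan. A temporal kernel approach for deep learning with continuous-time information. *ICLR*, 2021.
- Z. Yang, Y. Li, A. Lancho, D. Larese, P. Olmos and M. Zhang. Flow-based spectral kernel learning for nonstationary attention. arXiv:2610.30465, 2026.

## A Appendix

Write $P_m$ for the empirical measure of the seeds, and $\xi_j$ for independent uniform signs. We use symmetrization, Sudakov's minoration, Dudley's entropy bound and the VC bound in their standard forms (Ledoux & Talagrand, 1991). We also use two published results.

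**(F1)** (Bednorz & Latała, 2014.) There is an absolute constant $L$ such that the following holds. Let $V\subset\mathbb R^m$ be finite and $b=\mathbb E\max_{v\in V}\langle\xi,v\rangle$. Each $v\in V$ can be written as $v'+v''$ so that $\max_v\|v'\|_1\le Lb$ and $\mathbb E\max_v\langle\gamma,v''\rangle\le Lb$, where $\gamma$ is standard Gaussian.

**(F2)** (Talagrand's inequality; see Ledoux, 2001, Chapter 4.) If $F$ is convex and $\Lambda$-Lipschitz in the Euclidean norm, then $\Pr(|F(\xi)-\mathbb EF(\xi)|\ge s)\le Ce^{-cs^2/\Lambda^2}$, with absolute constants.

### A.1 Two partition lemmas

**Lemma A.1.** *For $0<p\le1$ there are $c_p,C_p>0$ with the following property. Let $0<\eta\le1$, and let $\mathcal F$ be a finite family of $[-1,1]$-valued functions with*

$$\mathbb E\max_{f\in\mathcal F}|P_mf-Pf|\le\varepsilon\le c_p\eta.$$

*Then $\mathcal F$ splits into at most $(10/\eta)\exp(C_pm\varepsilon^2/\eta^2)$ classes, within each of which $P(|f-f'|\ge\eta)\le p$.*

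*Proof.* Call a family $(\eta,p)$-separated if $P(|f-f'|\ge\eta)\ge p$ for all distinct members. It suffices to bound the size $M$ of such a subfamily by $(5/\eta)\exp(C_pm\varepsilon^2/\eta^2)$. The lemma then follows by grouping functions around a maximal $(\eta/2,p/2)$-separated subfamily and adjusting the constants.

Some $M'\ge M\eta/5$ members have means in one interval of length $\eta/2$. Their centered versions $h_1,\dots,h_{M'}$ are $(\eta/2,p)$-separated. We may assume $M'\ge2$. By Jensen's inequality,

$$2\varepsilon\ge\mathbb E|P_m(h_1-h_2)|\ge\frac1mP|h_1-h_2|\ge\frac{p\eta}{2m}.$$

Thus $pm\ge32$ if $c_p\le p^2/128$.

Keep $M''=\min\{M',\lfloor e^{pm/16}\rfloor\}$ of these functions, and put $v_a=(h_a(u_j))_{j\le m}$. By Chernoff's bound, a given pair of vectors fails to differ by at least $\eta/2$ in at least $pm/2$ coordinates with probability at most $e^{-pm/8}$. So all pairs have this property with probability at least $1/2$.

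By symmetrization, the nonnegative quantity $b=\mathbb E_\xi\max_a\langle\xi,v_a\rangle$ has mean at most $2m\varepsilon$. We can therefore fix a sample for which all pairs have the property and $b\le4m\varepsilon$.

Apply (F1). A difference $v_a'-v_{a'}'$ exceeds $\eta/4$ in absolute value in at most $8Lb/\eta$ coordinates. This number is at most $pm/4$ if $c_p\le p/(128L)$. Hence $\|v_a''-v_{a'}''\|_2\ge\eta\sqrt{pm}/8$ for $a\ne a'$, and Sudakov's minoration gives

$$\log M''\le\frac{Cm\varepsilon^2}{p\eta^2}.$$

For small $c_p$, the right side is less than $pm/32\le\log\lfloor e^{pm/16}\rfloor$. Therefore $M''=M'$, which proves the bound. ∎

**Lemma A.2.** *Fix $R\ge1$ and $\rho,p\in(0,1)$. There are $c,C>0$, depending only on these, with the following property. Let $\mathcal G$ be a finite family of maps into $[0,\infty)$ such that $\mathbb E\max_g|\hat K_g(t)-K_g(t)|\le\varepsilon\le c$ for each $t\in[0,T]$. Then $\mathcal G$ splits into at most $\exp(C(1+m\varepsilon^2)\log T)$ classes, within each of which*

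$$P(g\le R,\ g'\le R,\ |g-g'|\ge\rho/T)\le p.$$

*Proof.* Let $E=\{(x,y)\in[0,R]^2:|x-y|\ge\rho/T\}$ and

$$\Phi_t(x,y)=(\cos2\pi tx-\cos2\pi ty)^2=4\sin^2(\pi t(x+y))\sin^2(\pi t(x-y)).$$

For $\lambda\ge\rho$, the set $\{s\in[0,1]:|\sin\pi\lambda s|\le\rho/20\}$ has measure at most $(\lambda+2)\rho/(20\lambda)\le3/20$. So for $t$ uniform on $[0,T]$, we have $\mathbb E\Phi_t\ge\phi:=2(\rho/20)^4$ on $E$.

The function $\Phi_t$ is $16\pi T$-Lipschitz in the maximum norm. Take a net of $E$ with mesh $\phi/(300T)$ and $O(T^2)$ points. Hoeffding's inequality and a union bound give lags $t_1,\dots,t_J$, with $J\le C\log T$, for which $J^{-1}\sum_j\Phi_{t_j}\ge\phi/2$ on the net. This average is then at least $\phi/4$ on all of $E$.

For each $j$, apply Lemma A.1 to $\{\cos2\pi t_jg\}$ with $(\kappa,\kappa^2)$ in place of $(\eta,p)$. Take the common refinement of the $J$ partitions. Within a class, $P\Phi_{t_j}(g,g')\le5\kappa^2$ for every $j$, so $P((g,g')\in E)\le20\kappa^2/\phi$. Choose $\kappa^2=p\phi/20$. ∎

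### A.2 Proof for Theorem 1

**The hard distributions.** Let the density $s_0$ of $S_0$ be at least $a>0$ on a cube $Q$ of side $\lambda$. By shrinking $Q$, assume that it lies in an open orthant. Let $n\ge T$ be an integer. Split $Q$ into $n^D$ equal cells, and halve each along the first axis. Let $\psi_x$ equal $1$ and $-1$ on the two halves of cell $x$, and $0$ elsewhere.

By the Gilbert–Varshamov bound, there are at least $e^{n^D/8}$ sign vectors $\sigma$ with pairwise Hamming distance at least $n^D/4$. The densities

$$s_\sigma=s_0+\beta a\sum_x\sigma_x\psi_x$$

define members $S_\sigma$ of $\mathcal B_\beta$, and $s_\sigma\le2s_0$. Write $g_\sigma$ for their maps. Put $p=\beta a\lambda^D/32$ and $\tau=p/2$.

We only use lags on the coordinate axes, and these see only the absolute values of the frequency coordinates. Replace every coordinate by its absolute value. This preserves the form of the densities and does not increase total variation distances. So we may assume that all coordinates are nonnegative.

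**Choice of constants.** By tightness and absolute continuity of $S_0$, we can choose $c_1$, $R$ and $\rho$, independently of $n$ and $T$, so that:

1. the set $Z$ of points within maximum-norm distance $c_1/n$ of a half-cell boundary has $S_0(Z)\le p/2$;
2. $S_0(\|\omega\|_\infty>R)\le p/4$;
3. $S_0(\|\omega\|_\infty\le R,\ \min_i|\sin2\pi T\omega_i|<4\pi\rho)\le p/4$.

Here we use that the sets in 1 and 3 have Lebesgue measure $O(c_1)$ and $O_R(\rho)$, uniformly in $n$ and $T$.

**Separation.** Let $g=g_\sigma$ and $g'=g_{\sigma'}$ with $\sigma\ne\sigma'$. The set $A=\{s_\sigma>s_{\sigma'}\}$ is a union of half-cells, and $S_\sigma(A)-S_{\sigma'}(A)\ge8p$. Consequently

$$P(\|g-g'\|_\infty>c_1/n)\ge P(g\in A)-P(g'\in A\cup Z)\ge8p-p-2\tau=6p.\tag{A.1}$$

**Coarse classes.** Apply Lemma A.2 to each coordinate, with probability parameter $p/D$, and take the common refinement. There are at most $\exp(C(1+m\varepsilon^2)\log T)$ classes. Suppose that $g$ and $g'$ lie in the same one. Remove three events from the event in (A.1):

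- one of the two values leaves $[0,R]^D$, which has probability at most $2p$;
- $g$ lies in the set in 3, which has probability at most $p$;
- both values lie in $[0,R]^D$ and $\|g-g'\|_\infty\ge\rho/T$, which has probability at most $p$.

On the remaining event, some coordinate satisfies $c_1/n<|g_i-g_i'|<\rho/T$. Moreover $|\sin2\pi Ty|\ge2\pi\rho$ for all $y$ between $g_i$ and $g_i'$. By the mean value theorem, with $c_2=\min\{1,4\pi^2\rho c_1\}$,

$$P\Big(\max_i|\cos2\pi Tg_i-\cos2\pi Tg_i'|\ge c_2T/n\Big)\ge2p.\tag{A.2}$$

**Fine classes.** Suppose that $n\le c_3T/\varepsilon$ for a small constant $c_3$. For each $i$, apply Lemma A.1 to $\{\cos2\pi Tg_{\sigma,i}\}_\sigma$ with parameters $(c_2T/n,\,p/D)$. By (A.2), two different sign vectors cannot share their coarse class and all $D$ fine classes. Counting classes gives

$$\frac{n^D}8\le C(1+m\varepsilon^2)\log T+D\log\frac{Cn}T+Cm\varepsilon^2\frac{n^2}{T^2}.$$

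For $n\ge n_0T$, with $n_0$ a large constant, the terms without $m$ total at most $n^D/16$. Therefore

$$n^D\le Cm\varepsilon^2\Big(\log T+\frac{n^2}{T^2}\Big)\qquad\text{for integers }n_0T\le n\le c_3T/\varepsilon.\tag{A.3}$$

This range is nonempty when $\varepsilon_0$ is small. For $D\ge2$, take $n=\lfloor c_3T/\varepsilon\rfloor$, which gives $m\ge cM_D$. For $D=1$, take

$$n=\min\big\{\lfloor c_3T/\varepsilon\rfloor,\ \lceil2n_0T\sqrt{\log T}\rceil\big\}.$$

Then $n^2/T^2\le C\log T$, so (A.3) gives $m\ge cn/(\varepsilon^2\log T)\ge c'M_1$. ∎

### A.3 Proof for Proposition 1

Let $C_0=2^{D+8}$. For $1\le N'\le N$, let $h(N')$ be the largest power of two not exceeding

$$\max\Big\{1,\ \frac{\log N}{\log(C_0N/N')}\Big\}.$$

We first show that every multiset of $N'$ grid points contains a submultiset $\{b_i+c_j:i,j\le h\}$ of size $h^2$, where $h=h(N')$.

Let $A_s$ be the set of points of multiplicity at least $4^s$. Since $N'\le\sum_{s\ge0}4^{s+1}|A_s|$, some $s$ satisfies $|A_s|\ge N'8^{-s-1}$. If $2^s\ge h$, take every $b_i$ equal to one point of $A_s$ and every $c_j=0$.

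Otherwise $h\ge2$. Put

$$h'=h2^{-s},\qquad G=\{-(n-1),\dots,n-1\}^D,\qquad\alpha=\frac{|A_s|}{2|G|}.$$

Using $|G|\le2^DN$, the bound $8^{s2^{-s}}\le3$, and the definition of $h$, we get

$$N\alpha^{h'}\ge N\Big(\frac{N'}{48\cdot2^DN}\Big)^h\ge4^h\ge h'^3.$$

In particular $|A_s|\ge2N\alpha\ge2h'$.

Choose a uniform $h'$-element subset $B$ of $G$. For every grid point $c$ we have $A_s-c\subset G$, so $c+B\subset A_s$ with probability at least $\alpha^{h'}$. Hence some $B$ has at least $h'^3$ such points $c$. Each translate of $B$ meets at most $h'^2$ translates, itself included, so we can greedily select $h'$ disjoint ones.

Repeat each element of $B$, and each selected $c$, exactly $2^s$ times. The resulting $h\times h$ array of sums uses $h'^2$ distinct points of $A_s$, each $4^s$ times. It is therefore a submultiset.

Now start with $N_1=N$ and remove such arrays successively, so that $N_{r+1}=N_r-h(N_r)^2$, until nothing remains. The sizes do not depend on the multiset. Our graph is the disjoint union of the complete bipartite graphs with $h(N_r)$ vertices on each side.

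To count vertices, charge $2/h(N_r)$ to each integer $\nu$ with $N_{r+1}<\nu\le N_r$. This charge is at most $4\log(C_0N/\nu)/\log N$. The number of vertices is thus at most

$$\frac4{\log N}\sum_{\nu=1}^N\log\frac{C_0N}\nu\le\frac{4N\log(eC_0)}{\log N}.\qquad∎$$

### A.4 Proof for Theorem 2

The lower bounds follow from Theorem 1. For the upper bounds, we reparameterize all distributions on $[0,1]^D$. Fix $n\ge2$, and put $N=n^D$ and $\eta=T/n$.

**Construction.** Partition the cube into $N$ cells of side $1/n$, indexed by $x\in\{0,\dots,n-1\}^D$. Let $p_x$ be the mass of cell $x$ under $S$.

Since $\sum_x\lfloor2Np_x\rfloor\ge N$, there is a probability vector $p^{(1)}\le2p$ with entries in $N^{-1}\mathbb Z$. The vector $2p-p^{(1)}$ is again a probability vector. Iterating gives

$$p=\sum_{\ell\ge1}2^{-\ell}p^{(\ell)},$$

where each $p^{(\ell)}$ is uniform on a multiset of $N$ cells. By Proposition 1, this multiset consists of the edge sums $x_{\ell,e}$ of a labeling of our fixed graph.

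Let $H:[0,1]\to[0,1]^D$ be a Hilbert curve, which is surjective and $1/D$-Hölder. For $D=1$, let $H$ be the identity. Any distribution on the cube lifts to $[0,1]$ through the Borel map $y\mapsto\min H^{-1}(y)$. So each cell of positive mass has a nondecreasing function $q_x:(0,1)\to[0,1]$ such that $(x+H(q_x(v)))/n$, for uniform $v$, has the conditional law of $S$ on that cell.

The seed is $u=(\ell,e,v)$ with independent components. Here $\Pr(\ell)=2^{-\ell}$, the edge $e$ is uniform, and $v$ is uniform on $(0,1)$. Define

$$g_S(\ell,e,v)=\frac{x+H(q_x(v))}n,\qquad x=x_{\ell,e}.$$

The seed distribution does not depend on $S$, and $g_S$ has law exactly $S$. For $\|z\|_\infty\le T$, write

$$\cos(2\pi z^\top g_S)=\cos(2\pi z^\top x_{\ell,e}/n)+r(\ell,e,v).$$

**The first term.** At level $\ell$, on the edge $e=\{a,a'\}$, this term equals $\cos(\theta_a+\theta_{a'})$. Whatever $S$ and $z$ are, it is determined by $V\le CN/\log N$ phases. The class of these functions has uniform covering numbers at most $(C/s)^V$ at scale $s\le1$.

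Symmetrize and condition on the seeds. If $m_\ell$ of them have level $\ell$, Dudley's bound gives $C\sqrt{Vm_\ell}/m$ for that level. Since $\mathbb Em_\ell=m2^{-\ell}$, the total contribution to the gap is at most

$$C\sqrt{\frac N{m\log N}}.\tag{A.4}$$

**The remainder.** For every $S$ and $z$,

$$|r|\le C\eta,\qquad|r(\ell,e,v)-r(\ell,e,v')|\le C\eta\,|q_x(v)-q_x(v')|^{1/D}.\tag{A.5}$$

The first inequality and (A.4), with $n=\lceil CT/\varepsilon\rceil$, show that in every dimension it suffices to take

$$m\ge C\frac{(T/\varepsilon)^D}{\varepsilon^2\log T}.\tag{A.6}$$

For the other regime we use cancellation. Fix $(\ell,e)$, which has probability $w=2^{-\ell}/N$. Let $\nu$ be $P_m-P$ restricted to these seeds, viewed as a signed measure in $v$. Over all pairs $(\ell,e)$, we have $\sum w=1$ and $\sum\sqrt w\le C\sqrt N$.

**Dimension one.** By (A.5), $r$ has supremum and total variation at most $C\eta$ as a function of $v$. So $|\nu r|\le C\eta\sup_I|\nu(I)|$, where $I$ ranges over intervals. Symmetrization and Doob's maximal inequality give $\mathbb E\sup_I|\nu(I)|\le C\sqrt{w/m}$. Summing and adding (A.4),

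$$\Delta_m\le C\sqrt{\frac n{m\log n}}+C\frac Tn\sqrt{\frac nm}.$$

With $n=\lceil2T\sqrt{\log T}\rceil$, it suffices to take $m\ge CT/(\varepsilon^2\sqrt{\log T})$. The smaller of this threshold and (A.6) is $O(M_1)$.

**Dimension at least two.** Let $\mathcal I_j$ be the dyadic intervals of length $2^{-j}$. By (A.5) and monotonicity of $q_x$, the oscillations of $r$ satisfy

$$\sum_{I\in\mathcal I_j}(\operatorname{osc}_Ir)^D\le(C\eta)^D.$$

Put $D'=D/(D-1)\le2$ and $Z_j=(\sum_{I\in\mathcal I_j}|\nu(I)|^{D'})^{1/D'}$. Since $\mathbb E\nu(I)^2\le w2^{-j}/m$, we have

$$\mathbb EZ_j\le2^{j(1/2-1/D)}\sqrt{w/m}.$$

Let $r_j$ equal the midpoint value of $r$ on each $I\in\mathcal I_j$. Then $|\nu r_0|\le C\eta Z_0$, and Hölder's inequality gives $|\nu(r_j-r_{j-1})|\le C\eta Z_j$. It also gives

$$|\nu(r-r_J)|\le\sum_{I\in\mathcal I_J}\operatorname{osc}_Ir\,\big(|\nu(I)|+2w2^{-J}\big)\le C\eta\,(Z_J+w2^{-J/D}).$$

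These bounds do not depend on $S$ or $z$. After summation, the remainder contributes at most

$$C\eta\Big(\sqrt{\frac Nm}\sum_{j=0}^J2^{j(1/2-1/D)}+2^{-J/D}\Big).$$

Take $n=\lceil T\rceil$, and let $J$ be the least integer with $2^{-J/D}\le c\varepsilon$. The sum is $O(\varepsilon^{1-D/2})$ for $D\ge3$ and $O(\log(1/\varepsilon))$ for $D=2$. Together with (A.4), this shows that $m\ge C(T/\varepsilon)^D$ suffices for $D\ge3$, with an extra factor $\log^2(1/\varepsilon)$ for $D=2$. Taking the smaller of this threshold and (A.6) completes the proof. ∎

### A.5 Proof for Proposition 2

For the upper bound, let $g_S$ be the quantile function of $S$, applied to a uniform seed. Each superlevel set of $\cos(2\pi tg_S)$ is a union of at most $T+2$ intervals. Such unions have VC dimension $O(T)$. Integrating the VC bound over the levels gives $\Delta_m\le C\sqrt{T/m}$.

For the lower bound, use the distributions $S_\sigma$ of Appendix A.2. Their distribution functions agree outside $Q$ and at all cell boundaries. Two monotone maps of the same orientation realize the quantile coupling, so they differ almost surely by at most the cell width $\lambda/n$. This is less than $\rho/T$ if $n\ge n_0T$ and $n_0$ is large.

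The two orientations can therefore replace the coarse classes, and the term $\log T$ disappears from (A.3). Taking $n=\lceil n_0T\rceil$ gives $m\ge cT/\varepsilon^2$, after decreasing $\varepsilon_0$ if necessary. ∎

### A.6 Proof for Theorem 3

Write $\|\cdot\|$ for the uniform norm on $[0,T]$. We first need many separated kernels.

**Lemma A.3.** *For small $\varepsilon$ and $T\ge\varepsilon^{-3}$, there are at least $\exp(c\varepsilon^{-2}\log^2T)$ distributions on $[0,1]$ whose kernels have pairwise distances greater than $4\varepsilon$.*

*Proof.* Let $q$ be the largest power of $5$ not exceeding $(32\varepsilon)^{-2}$, and let $b=\lfloor\log T/(3\log6)\rfloor$. Then $6^bq\le T$. For $\theta\in\{0,\dots,2^b-1\}^{b\times q}$, let $K_\theta$ be the kernel of the uniform distribution on the multiset

$$3^{-i}+j/q+\theta_{ij}2^{-b}\pmod1,\qquad1\le i\le b,\quad1\le j\le q.$$

By the Chinese remainder theorem, the residues $t_1,t_2,t_3$ of an integer $t\in[0,T]$ modulo $3^b$, $q$ and $2^b$ can be chosen freely.

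Write $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$. For any complex numbers $c_i$,

$$\max_{t_1}\ \operatorname{Re}\sum_ic_i\,\mathrm e(3^{-i}t_1)\ge\frac12\sum_i|c_i|.$$

To see this, average against the Riesz product $\prod_i(1+\cos(2\pi3^{-i}t_1+\arg c_i))$. It is a probability density with the required Fourier coefficients, because the sums $\sum_is_i3^{-i}$ with $s_i\in\{-1,0,1\}$ are distinct modulo $1$.

Fix $\theta'$. Taking $t_3=2^{b-\ell}$ and averaging over $t_2$ gives, for each $1\le\ell\le b$,

$$\|K_\theta-K_{\theta'}\|\ge\frac{X_\ell}{2bq},\qquad X_\ell=\sum_i\mathbb E_{t_2}\Big|\sum_j\mathrm e(t_2j/q)\big(\mathrm e(\theta_{ij}2^{-\ell})-\mathrm e(\theta'_{ij}2^{-\ell})\big)\Big|.$$

Choose $\theta$ uniformly, and condition on the lowest $\ell-1$ bits of all its entries. The numbers $\mathrm e(\theta_{ij}2^{-\ell})$ are then fixed unit complex numbers times independent signs. As a function of these signs, $X_\ell$ is convex. By Parseval's identity, it is $\sqrt b$-Lipschitz.

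A sum $Y$ of $q$ unit complex numbers with random signs is symmetric, with $\mathbb E|Y|^2=q$ and $\mathbb E|Y|^4\le3q^2$. Hence $\mathbb E|Y-y|\ge\mathbb E|Y|\ge\sqrt{q/3}$ for every fixed $y$. The conditional mean of $X_\ell$ is therefore at least $b\sqrt{q/3}$. Since $q$ is large, (F2) bounds the conditional probability of $X_\ell\le b\sqrt q/4$ by $e^{-cbq}$.

Each $X_\ell$ depends only on the lowest $\ell$ bits, so these bounds multiply:

$$\Pr\Big(\|K_\theta-K_{\theta'}\|\le\frac1{8\sqrt q}\Big)\le e^{-cb^2q}.$$

As $1/(8\sqrt q)\ge4\varepsilon$, a maximal family with pairwise distances greater than $4\varepsilon$ has at least $e^{cb^2q}$ members. ∎

**Upper bound.** Let the seed be uniform on $\{1,\dots,J\}$, with $J=\lceil C\varepsilon^{-2}\log T\rceil$, and let $\mathcal G$ consist of all maps from this set into $[0,1]$. Sampling $J$ frequencies from $S$ and applying Hoeffding's inequality on a time grid of mesh $c\varepsilon$ shows that $\mathcal G$ is $\varepsilon$-universal. Moreover,

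$$\Delta_m(\mathcal G)\le\sum_{j=1}^J\mathbb E|P_m\{j\}-1/J|\le\sqrt{J/m}.$$

So $m=\lceil J/\varepsilon^2\rceil$ suffices.

**Lower bound.** Let $\mathcal G$ be $\varepsilon$-universal with gap at most $\varepsilon$. Retain one approximating map for each kernel in Lemma A.3. Apply Lemma A.2 with $R=1$ and $p=\rho$, where $\rho$ is a small constant chosen below. This gives at most $\exp(C_\rho(1+m\varepsilon^2)\log T)$ classes.

Let $\mathcal D$ consist of $0$ and the functions $\pm\cos2\pi\omega t$ and $\pm(t/T)\sin2\pi\omega t$, for $\omega\in[0,1]$. If $g$ and $g'$ lie in one class, then $K_g-K_{g'}$ is $9\rho$ times a probability mixture of elements of $\mathcal D$. Indeed, seeds with $|g-g'|\ge\rho/T$ contribute cosines of total weight at most $2\rho$. For the other seeds, integrating the derivative in $\omega$ between $g$ and $g'$ contributes sine terms of total weight at most $2\pi\rho$.

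Elements of $\mathcal D$ are bounded by $1$, are $7$-Lipschitz in $t$, and are $2\pi T$-Lipschitz in $\omega$. By sampling from the mixture and applying Hoeffding's inequality on a time grid, we approximate $K_g-K_{g'}$ within $\varepsilon/2$ by $9\rho$ times an average of $\lceil C\rho^2\varepsilon^{-2}\log T\rceil$ elements. Rounding their frequencies to multiples of $c\varepsilon/T$ adds at most $\varepsilon/2$. Thus all these differences lie within $\varepsilon$ of one set of size at most

$$\exp\big(C\log T+C\rho^2\varepsilon^{-2}\log^2T\big),$$

where $C$ is absolute.

Translate this set by the kernel of one representative from each class. Every kernel in Lemma A.3 lies within $2\varepsilon$ of one of the resulting functions, and no two lie within $2\varepsilon$ of the same one. Hence

$$c\varepsilon^{-2}\log^2T\le C_\rho(1+m\varepsilon^2)\log T+C\log T+C\rho^2\varepsilon^{-2}\log^2T.$$

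Fix $\rho$ so that $C\rho^2\le c/2$. For small $\varepsilon$, the other terms without $m$ are at most a quarter of the left side. This leaves $m\ge c'\varepsilon^{-4}\log T$. ∎
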